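# One Fixed Suffix and Added Features Make the Latent Variable Perceptron a Universal Trainer of Chain Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The latent variable perceptron converges when every correct latent sequence outscores every wrong one by a margin. If only the best correct sequence must do so, it can err forever. We repair this without changing the algorithm or its random initialization. Consider a chain model with bounded sentence length, a fixed label set and a fixed number K ≥ 2 of latent states per label. We construct polynomially many extra indicator features and one labeled suffix to append to every example. Neither depends on the data. With high probability over a Gaussian initialization, the unaveraged latent perceptron then converges, possibly after exponentially many mistakes, on all data that are separable in the weaker sense with a prescribed inverse-polynomial margin. It makes polynomially many mistakes whenever *some* fixed deterministic program, within prescribed polynomial limits on memory and integer weights, trains the model from counterexamples in polynomial time. Under suitable encodings, two states per label suffice to learn parities and arbitrary Boolean halfspaces.

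## 1 Introduction

Many labeling tasks depend on structure that the annotation does not show. Discriminative probabilistic latent variable models (DPLVMs) capture it by splitting each label into hidden states [Morency et al., 2007], but they are expensive to train. Sun et al. [2009] proposed the latent perceptron, which needs only Viterbi decoding and additive updates. In their experiments it was about as accurate as DPLVMs, and it learned dependencies that the ordinary perceptron missed. Related updates appear in piecewise linear machines [Duda and Fossum, 1966] and in machine translation [Yu et al., 2013].

However, the theory does not reach the cases that motivate the algorithm. The bounds of Sun et al. follow Novikoff [1962] and Collins [2002], and compare *every* correct latent sequence with every wrong one. Sun et al. observe that this condition is too strict. They formulate a relaxed one, in which only the *best* correct sequence has to win, but give no convergence result for it. Two questions remain. Can the perceptron rule be made to converge under the relaxed condition? Does this cheap rule give up learning power that other training algorithms have?

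For gradient methods, the second question has been answered by simulation. Abbe and Sandon [2020] showed that stochastic gradient descent on a designed network, from designed initial weights, emulates any polynomial-time learner. Abbe et al. [2021] extended this to mini-batches of sufficient precision. Chatziafratis et al. [2019] showed that online gradient descent on designed data performs polynomial-space computations. We take from these works the idea of storing a computation in the weights. Our setting adds three obstacles. The initial weights are small and random, and the features treat all states of a label alike. The algorithm changes its weights only when it errs. Finally, the computation must stop causing errors once the task is learned.

In this paper we answer both questions when features and a fixed suffix may be added. A single polynomial-size addition gives convergence under the relaxed condition at a prescribed margin. It also competes with every deterministic learner that respects given memory and weight limits (Theorem 2). Another addition reproduces an efficient batch trainer on noisy i.i.d. data (Theorem 4). We also obtain what are, to our knowledge, the first polynomial mistake bounds for the latent perceptron on a class that no polynomial-size linear model can represent (Theorem 5).

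These results concern the power of the update rule. The polynomials are large and the suffix is artificial, so we do not offer the construction as a practical method.

## 2 Problem Definition and Background

Fix a finite label set Y containing 0 and 1, and an integer K ≥ 2. All constants and polynomials may depend on them. Each label y has its own set H_y of K *states*, and H is the union of these sets. A *path* h is a sequence of states, and Proj(h) is its label sequence.

We use the latent feature mapping of Sun et al. A *node feature* has a label y as its type, and is *on* at certain positions of each sentence. It owns K weights, indexed by H_y. An *edge feature* has a type (y, y′), and is on at certain pairs of adjacent positions. It owns K² weights, indexed by H_y × H_{y′}. Wherever a feature is on, a path whose labels match the type *reads* the weight indexed by its states. The vector f(h, x) counts these readings, and

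F(y | x, Θ) = max { Θ·f(h, x) : Proj(h) = y }.  (1)

A model has *size* n if it has at most n features, its sentences have length at most n and codes of a fixed length at most n, and a given circuit of size at most n computes from the code the sentence length and where each feature is on. We assume that for each j and y the model has a *position feature* of type y, on at position j only. Such features can always be added and given weight zero.

The latent perceptron draws its initial weights independently from N(0, σ²), for any 0 < σ ≤ 1. In each round it receives an example (x, y). It finds the best path ĥ and the best path h* with Proj(h*) = y. If Proj(ĥ) ≠ y, it makes a *mistake* and updates

Θ ← Θ + f(h*, x) − f(ĥ, x).  (2)

**Definition 1.** A vector W *fits* (x, y) if F(y | x, W) > F(y′ | x, W) for all y′ ≠ y. A set E of examples is *weakly separable with margin δ* if some unit vector makes all these differences at least δ on E.

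This is the relaxed condition of Sun et al., with a margin. It does not by itself imply convergence.

For example, take Y = {0, 1}, K = 2 and three node features b, p, q of type 1. Label the one-word sentences {b} and {b, p, q} with 0, and label {b, p} and {b, q} with 1. Add a sentence of m words {b}, all labeled 0. The state weights (−1, 2, −2) and (−1, −2, 2) fit all five examples. With probability 1/2, exactly one state starts with a positive weight on b, and presenting the long sentence first subtracts m from that weight. Now cycle through the short sentences. The other state runs an ordinary perceptron on XOR, so its norm grows by at most a constant [Block and Levin, 1970]. If the initial weights are small and m is large, the first state is never chosen again, and the mistakes never stop.

We will compare the perceptron with arbitrary algorithms that learn from counterexamples [Angluin, 1988; Littlestone, 1988].

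**Definition 2.** A *learner* A is a deterministic program of |A| bits for a fixed universal machine, with read access to the model and a parameter s. From time to time it proposes an integer weight vector, and waits for an example that the vector does not fit. It does not otherwise stop. It is *s-bounded* if |A| ≤ s, it uses at most s bits of memory, and its weights lie in [−s, s]. Its *cost* T_A(E) is the supremum of its total number of steps, over all ways of answering its proposals with examples from E.

## 3 Latent Perceptron with a Fixed Suffix

**Definition 3.** An *extension* of a model adds features and appends the same labeled suffix to every example. We call the original sentence the *real part*. There, the original features are on exactly where they were before. In the suffix, features are on in a fixed pattern. No edge feature is on at the junction.

We run algorithm (2) unchanged on the extended examples. Our bounds count all its mistakes, including those on the suffix. A round in which the real part is mislabeled is a *real error*.

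### 3.1 Controlling Model Parameters

**Definition 4.** A *controller* is a Boolean circuit together with an initial memory string. In each step it reads its memory and a *report*, which is an example or is empty. It outputs a new memory string, an integer weight vector W for the model, and a bit saying whether to *wait*. The first report is empty.

**Theorem 1.** *Suppose we are given a model of size n, a number s ≥ n, a controller of size at most s with weights in [−s, s], and η ∈ (0, 1). One can construct in time poly(s/η) an extension and an integer D ≤ poly(s/η) such that, with probability at least 1 − η over the initialization, the following holds for every sequence of examples.*

*The rounds from the third on form consecutive cycles, one for each step of the controller. Suppose that a cycle starts in round τ and the controller outputs W. Put t₀ = τ + D + 2.*

1. *From round t₀ until just before the corresponding round of the next cycle, the real part receives a label sequence that maximizes F(· | x, W).*
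2. *If the controller waits, let t be the first round at or after t₀ with a real error. Its example is the next report, and the next cycle starts in round t + 3. If there is no such round, the cycle never ends.*
3. *If the controller does not wait, the next cycle starts in round t₀ + 2. The next report is the example of round t₀ if that round is a real error, and is empty otherwise.*
4. *The cycle contains at least one and at most 2D + 5 mistakes.*

All proofs are in the Appendix. This one rests on three devices.

First, a piece of the suffix acts as a conditional instruction. When it is mislabeled, update (2) executes it. Its gold labels also have an alternative latent explanation, which can be made good enough to silence it.

Second, the first update is random and disturbs all the instructions. We copy each feature over the points of an affine plane and use the copies along lines. This averages the disturbance to a known value.

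Third, we cannot name a state in advance, because of symmetry. We therefore draw several random pointers to states, and let the computation discover which ones coincide.

The hypothesis is stored in copies of the model's own features. The proof shows that averaging these copies, and discarding the suffix and all other added features, preserves the labeling in part 1.

### 3.2 Convergence Analysis

Our main result needs no knowledge of the data or of a good learner.

**Theorem 2.** *Given a model of size n, a number s ≥ n and η ∈ (0, 1), one can construct an extension in time poly(s/η) with the following property. With probability at least 1 − η, both statements below hold for every set E of examples and every sequence drawn from E.*

*(a) For every s-bounded learner A,*

number of mistakes ≤ 2^{|A|} · T_A(E) · poly(s/η).  (3)

*(b) If E is weakly separable with margin δ ≤ 1 and s ≥ cn⁴/δ², where c is a constant, then the number of mistakes is finite and at most s^{O(n)} · poly(s/η).*

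For a fixed program, 2^{|A|} is a constant. So if any s-bounded program trains the model on E in polynomial time, the latent perceptron does too.

A polynomial bound in (b) cannot be expected in general. With K = 5, Boolean formulas are weakly separable with inverse-polynomial margin, by the proof of Theorem 5(b). Learning them in polynomial time would break RSA [Kearns and Valiant, 1994].

For arbitrary features, there is also no efficient test for convergence unless P = PSPACE.

**Theorem 3.** *Let Y = {0, 1} and K = 2, and train the latent perceptron repeatedly on one given labeled sentence with given features. It is PSPACE-hard to distinguish whether the probability of making finitely many mistakes is at least 2/3 or at most 1/3.*

## 4 Learning from Noisy Data

The perceptron updates only on examples that it mislabels, whereas a batch trainer uses a whole sample. This difference does not limit it.

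**Theorem 4.** *Suppose the model has size at most s. Let B be a circuit of size at most s that maps M ≤ s examples to an integer weight vector with entries in [−s, s]. There is a randomized construction of an extension, in time poly(s/η), with the following property.*

*Train on i.i.d. examples from any distribution. The run can be coupled with an i.i.d. sample e₁, …, e_M from that distribution so that, with probability at least 1 − η, in every round after the first poly(s/η) the real part receives a label sequence maximizing F(· | x, B(e₁, …, e_M)).*

No separability is assumed. For instance, B may run polynomially many steps of regularized DPLVM training, then scale and round the result. The perceptron then predicts as those weights do under Viterbi decoding. The theorem does not cover decoding that sums over paths.

## 5 Learning Boolean Concept Classes

We next measure what latent states add to the perceptron. An *encoding* consists of a model and a map that gives each x ∈ {0, 1}^d a sentence and two distinct label sequences, one for each class. We say that the latent perceptron *learns* a class of Boolean functions if it has an encoding, computable in time poly(d/η), with the following property: with probability at least 1 − η, it makes at most poly(d/η) mistakes on every sequence labeled by a function in the class.

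**Theorem 5.** *Let Y = {0, 1}.*

*(a) With K = 2, the latent perceptron learns parities, and halfspaces over {0, 1}^d with arbitrary weights.*

*(b) With K = 5, it learns every class that has a deterministic polynomial-time equivalence-query algorithm whose hypotheses are Boolean formulas.*

*(c) Consider any linear model without latent variables, of any Markov order, with ties broken by a fixed order. If under some encoding every parity is labeled correctly by some weight vector, then the model has at least 2^{d/2} − 1 features.*

Part (c) is a direct consequence of Forster [2002], and is included for comparison.

## 6 Conclusions

After a data-independent addition of features and a suffix, the latent perceptron converges under weak separability at a prescribed margin. It also matches every fixed s-bounded learner up to a polynomial factor. Thus the additive update and the random initialization are not in themselves obstacles to training chain models. We have not treated the averaged variants, and it remains open which natural feature sets give convergence without a suffix.

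## Appendix: Proofs

### A.1 Conditional Instructions

We cut the suffix into *segments*, with no edge feature on between segments. The real part is one more segment. Almost surely, the inner product of the initial weights with a nonzero integer vector is never an integer. All updates are integer vectors, so paths with equal scores always have equal feature vectors. Hence update (2) is a sum of separate updates for the segments, and a correctly labeled segment contributes zero.

We first describe an ideal process, called a *unit system*. It has a finite set of *logical features*. Some are on in real sentences. The others are *scratch features*, which are node features of type 0 unless stated otherwise.

Each label y has N = ⌈K ln(2K|Y|/η)⌉ *addresses*. An *address map* a sends them onto H_y. A *cell* is a logical feature together with an address for each label in its type. Under a, it names one weight, and we identify it with the corresponding basis vector. Different cells may name the same weight. Fix one address of label 0, and call its state a₀. The name of a scratch feature also denotes its cell at this address.

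A *unit* u is a nonempty list of signed cells, with sum z_u, together with a set of scratch features of type 0, called its *guards*. The system has a weight vector θ, which evolves as follows.

- All weights of a feature p start at a specified value b_p ∈ ½ℤ.
- In each round t, θ receives the update Δ_t that the perceptron makes on the real part.
- In each round t ≥ 2, a unit u *fires* if, at the start of the round, θ·z_u < 0 and θ(g) > 0 for all its guards g. Every firing unit adds z_u to θ.

Given Q ≥ 1, we call θ *regular* if three conditions hold:

- ‖θ‖_∞ ≤ Q.
- Every guard g has θ(g) = 0 or θ(g) ≥ 3, and has weight zero at all states other than a₀.
- |θ·z_u| ≥ 1/2 for every unit whose guards are all positive.

The *size* v of the system is the number of features, plus the number of listed cells and guards, plus Σ|b_p|.

**Lemma 1.** *One can construct in time poly(v, Q, 1/η) a suffix and a feature set in which each logical feature has the same number of copies. On the real part, the copies are on where the logical feature is, and no other feature is on. With probability at least 1 − η, there are an address map and a vector ξ with ‖ξ‖_∞ ≤ 1 such that the following holds for every sequence of examples.*

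*If θ is regular at the start of rounds 2, …, t, then the average of the copies after round t is θ + ξ. If also t ≥ 2, the suffix is mislabeled in round t exactly when some unit fires.*

**Proof.** *Step 1: construction.* Put μ = 2^{−K}/K and R = ⌈4(Qv + 2)/μ⌉. Each signed cell of a unit is a *pinned occurrence* of its feature. For each guard g of a unit, give the unit R *free occurrences* of g with sign +, and R more pinned occurrences of the cell g with sign −.

Let a feature p own k weights. Add *idle occurrences* of p, which belong to no unit, so that its total numbers n⁺ and n⁻ of occurrences of each sign satisfy

n⁺ − (2^k − 1)n⁻ = k·2^k·b_p.  (4)

This is done by choosing n⁻ large enough and solving for n⁺. Let ν = poly(v, Q) be the total number of occurrences.

Let C be a prime that is a sufficiently large polynomial in ν, Q and 1/η. Give each logical feature C² copies, indexed by the plane ℤ_C². Give each of its occurrences a different direction in this plane. An occurrence consists of C *slots*, one for each line in its direction. A slot is one position for a node feature and two positions for an edge feature. The C copies on the line are on in that slot.

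For each label y fix a label ȳ ≠ y. The *own* labels of a slot are the type of its feature, and its *opposite* labels are obtained by replacing each y with ȳ. For sign +, the own labels are gold and the opposite labels are called *rival*. For sign −, these roles are exchanged.

There are three kinds of auxiliary features:

- a *pin* for each address, which is a node feature whose type is the label of that address;
- a *lock* for each label, which is a node feature of that type;
- a *barrier* for each pair of labels, which is an edge feature of that type.

The suffix has the following segments.

- **Unit segments.** Concatenate all slots of a unit. In a pinned slot, each position has the pin of its address on. Each pinned slot is followed by a *counterweight*, which has the same pins, no copies, and gold and rival labels exchanged. At each adjacent pair in the segment, all barriers are on except those of the gold pair and the rival pair.
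- **Idle segments.** Each idle slot is a segment. At each position, the lock of the gold label is on.
- **Pin and lock primers.** Each pin of type y has R₁ one-position segments with gold label y. In each, the pin is on, together with a private group of C new features of type ȳ. Each lock has R₃ segments of the same kind.
- **Barrier primers.** Each barrier of type (y, y′) has R₂ two-position segments with gold labels (ȳ, ȳ′). In each, the barrier and the locks of the gold labels are on, together with a private group of C new features of type (y, y′).

We choose R₁, R₂, R₃ ≥ C in Step 3. Below, "with high probability" means with failure probability at most η/20. Fewer than ten such events are used.

*Step 2: the first update of the copies.* With high probability, all initial auxiliary weights are at most Gσ in absolute value, where G = O(√log(2N/η)). Condition on these weights. Changing a path inside one slot affects at most two node readings and three edge readings of auxiliary features. It therefore changes their contribution by at most 10Gσ.

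For a line or a private group, sum the initial weights of its C members. This gives k independent N(0, Cσ²) variables. Call the line or group *clear* if these k sums and 0 are pairwise more than 10Gσ apart. Clearness fails with probability O(G/√C).

Let J_ℓ be the update that the slot of a line ℓ gives to each of its copies in round 1. Its entries lie in {−1, 0, 1}. Suppose that ℓ is clear, and let α index its largest sum. The best path reads α if this sum is positive, and otherwise reads no weight of the line. The best gold path reads α if the sign is +, and no weight of the line if the sign is −. Thus

J_ℓ = e_α·[largest sum < 0] for sign +,  J_ℓ = −e_α·[largest sum > 0] for sign −.  (5)

Each coordinate of these right-hand sides has mean μ⁺ = 2^{−k}/k and μ⁻ = −(1 − 2^{−k})/k, respectively. By (4), n⁺μ⁺ + n⁻μ⁻ = b_p.

Put ε = min{μ/2, 1/(8ν(ν + 1))}. Parallel lines are disjoint, so their sums are independent. Apply Chebyshev's inequality to the right-hand sides of (5), and Markov's inequality to the fraction of unclear lines. With high probability, for every occurrence, each coordinate of the average of J_ℓ over its C lines is within ε of μ^±. Also with high probability, the average initial weights on every line used are within ε of zero.

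A line meets each line of any other direction exactly once. Therefore, after round 1, for each logical feature p and each line ℓ of an occurrence of p,

average over the plane = θ_p + ξ_p,  with ‖ξ_p‖_∞ ≤ 1/(8ν),  (6)

θ_ℓ := average over ℓ = θ_p + J_ℓ − μ^±·**1** + ξ_ℓ,  with ‖ξ_ℓ‖_∞ ≤ 1/8.  (7)

The errors do not depend on the examples. Both identities persist as long as all copies receive the same updates as θ. If θ is regular, the weights summed over a line are then at most X := C(Q + 3) in absolute value.

*Step 3: the first update of the auxiliary features.* Let a(i) be the state at which pin i has its largest initial weight. These states are independent and uniform. So a is onto, except with probability K|Y|(1 − 1/K)^N ≤ η/2.

A primer of pin i either adds 1 to the pin's weight at a(i) or leaves the pin alone. It adds 1 whenever its private group has a sum above Gσ, and these events are independent and have probability at least 1/3. With high probability, at least R₁/4 primers add 1, for every pin. A pin is on at no more than 4νC other positions, each of which changes a weight by at most 1. We choose R₁ so that its weight at a(i) exceeds both 0 and its other weights by more than 2X.

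No gold path reads a barrier, so barrier weights never increase. By the argument for (5), a barrier primer subtracts 1 from a given barrier weight whenever its private group is clear and has a positive largest sum at that index. This has probability at least 1/(4K²). With high probability, every barrier weight falls by at least R₂/(8K²). Let X′ be the length of the longest unit segment, multiplied by X plus an upper bound on the absolute pin weights. We choose R₂ so that all barrier weights are below −2X′.

Finally, arguing as for the pins, we choose R₃ so that with high probability each lock has a weight above 2X. All three numbers are polynomial. With high probability, all initial sums of private groups are at most C in absolute value, and hence at most 2C after round 1.

*Step 4: later rounds.* Assume that θ is regular, that (6) and (7) hold, and that the auxiliary and private weights are as they were after round 1. Every primer and idle segment is labeled correctly, because a wrong label forfeits a pin or lock weight above 2X.

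Consider the segment of a unit u. A path that reads a barrier scores less than any gold path. The gold and rival labels differ at every position, so they are the only two label sequences that avoid all barriers.

For either sequence, the best path uses state a(i) wherever it reads pin i. Because of the counterweights, the two paths read each pin equally often. The pins therefore cancel in both the score difference and the update. The lines of each occurrence partition the plane, so the best gold score minus the best rival score is

C²·[(θ + ξ)·z_u + V],  where V = Σ (1/C) Σ_ℓ (max_α θ_ℓ(α) − θ_ℓ(a₀)).  (8)

Here the outer sum is over the free occurrences of u, and the inner sum is over the lines of that occurrence. Every term of V is nonnegative, and |ξ·z_u| ≤ 1/8.

Suppose first that some guard of u is zero. Fix α ∈ H₀ with α ≠ a₀, which exists since K ≥ 2. In each free occurrence of this guard, at least a fraction μ/2 of the lines have J_ℓ(α) = 1. On those lines J_ℓ(a₀) ≤ 0, so (7) gives θ_ℓ(α) − θ_ℓ(a₀) ≥ 1/2. Hence V ≥ Rμ/4 ≥ Qv + 2. Expression (8) is positive, and the segment is labeled correctly.

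Suppose instead that all guards of u are at least 3. By (7), a₀ is the unique best state of label 0 in every free slot. So V = 0, and (8) has the sign of θ·z_u. The segment is thus mislabeled exactly when u fires. In that case, the updates of the free occurrences cancel those of the added negative occurrences, and the copies all receive z_u.

In both cases the auxiliary and private weights are unchanged, and (6) and (7) persist. ∎

### A.2 Proof of Theorem 1

We build a unit system and apply Lemma 1. "At time t" means at the start of round t.

*Removing ties.* We use weights of the kind that isolate paths in graphs of bounded treewidth [Datta et al., 2020]. Number the states by a bijection ι : H → {0, …, |H| − 1}. Put β = 4|H|, and let val(j) be the exponent of 2 in j. Choose an integer Γ₀ = poly(n) greater than n|H|β^{log₂ n}. Obtain W′ from Γ₀W by adding ι(α)β^{val(j)} to the position weight of state α at position j. The entries of W′ are bounded by some ω = poly(s), and every best path of W′ is a best path of W.

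The best path of W′ is unique. Otherwise, take two best paths and a maximal interval I on which they differ at every position. Swapping their parts on I preserves the sum of the two scores. So there are two best paths that differ exactly on I, and their added weights have equal sums. The interval has a unique position of largest valuation e, and at most 2^l positions of valuation e − l. That position contributes a difference of at least β^e. The others contribute at most |H|·Σ_{l≥1} 2^l β^{e−l} < β^e, a contradiction.

*Data features.* The logical features that are on in real sentences are the model features and the *recorders*. For each position j, label y, index i and bit b, there is a recorder of type y. It is a node feature, on at position j when bit i of the sentence's code equals b. Let n₁ be the number of these *data features*. All logical features start at zero unless stated otherwise.

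At a real error, h* ≠ ĥ. The weight at state α of a recorder that is on at j rises by 1 exactly when h*_j = α ≠ ĥ_j. The set of rising weights therefore determines the sentence, and the gold labels wherever h* and ĥ differ. Elsewhere the gold labels are those of ĥ. So if ĥ is the best path of a known W′, this set determines the example in polynomial time.

*Components.* We use integers Q₀ and Λ = 2Q₀ + 3, with Q₀ fixed below. We will check that data weights are always integers in [−Q₀, Q₀].

A *register* r consists of two scratch features r₀ and r₁. It has value b when θ(r_b) = Λ and θ(r_{1−b}) = 0. A *condition*, meaning a conjunction of register values, is then a set of guards. A unit *flips* r from b if it has the guard r_b and its vector includes Λ(r_{1−b} − r_b). When r = b, this term has inner product −Λ² with θ. We need three components.

- A **logic register** takes at time t + 1 the value that a given decision tree computes from the registers at time t. For each leaf with output 1 − b, one unit flips the register from b, under the condition of reaching that leaf.
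- An **adder** adds w to a data cell in every round in which a given condition holds, where 0 ≤ w ≤ 2Q₀. It has a private register and two units, one for each value of that register. Each flips the register and adds w times the cell. Its inner product with θ is at most −Λ² + 2Q₀² < −1/2.
- A **sensor** has a condition, a cell and an integer level λ with |λ| ≤ Q₀. It also has a private register, its *flag*, and a private scratch feature q that starts at Λ² + λ − 1/2. Under the condition, one unit flips the flag from 0, adds q and subtracts the cell. Its inner product with θ is λ − 1/2 − θ(cell), so it fires exactly when θ(cell) ≥ λ. A second unit flips the flag from 1 and subtracts q. Its inner product is below −1/2, so it restores the sensor in the next round.

An **assignment** of an integer w ∈ [−Q₀, Q₀] to a data cell combines an adder of w + Q₀ with sensors at all levels −Q₀ + 1, …, Q₀, under one condition. When the condition holds and the flags are 0, exactly θ(cell) + Q₀ sensors fire. After that round, the cell equals w plus the real update of that round.

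*Identifying the states.* For each pair i, j of addresses of one label, take a scratch feature p_{ij} of that type. Put a sensor with level 1 and empty condition on the cell (p_{ij}, j). The cell (p_{ij}, i) will be set to 1 in round 2. The sensor then fires once, in round 3, if a(i) = a(j), and never otherwise. An *alias register*, whose next value is the OR of itself and the flag, stores the answer from time 5 on.

For each label, call the first K addresses with distinct states its *representatives*. We rename the states of each label in the order of their representatives. Each data weight is named by exactly one cell with representative addresses.

*Detectors.* Put a sensor of level 1, called a *detector*, on every recorder cell. Its condition is that a register L equals 1 and all detector flags equal 0. Each detector has a further register, its *latch*.

*The circuit.* The *output registers* store the controller's memory, the last vector W′, the wait bit and some *command bits*. There is one command bit for each model cell and each integer w ∈ [−ω, ω], and one for each recorder cell.

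A circuit Ψ reads the output, alias and latch registers. It finds the representatives. It reconstructs the report from the latches and the stored W′, taking the report to be empty if no latch is set. It runs one step of the controller, and computes the new memory, W′ and wait bit. It turns on the command (cell, W′(cell)) for each representative model cell, the command for each representative recorder cell, and no other command.

The circuit Ψ has size poly(s/η). Let D be its depth plus 2. Each gate of Ψ is a logic register, whose next value is the gate's function of the current values of its inputs. With clock registers c₀, …, c_{D+2}, the other logic registers are updated as follows:

- c_{l+1} ← c_l, for 0 ≤ l ≤ D + 1;
- each output register ← its output gate in Ψ if c_D = 1, and is otherwise unchanged;
- each latch ← its flag ∨ (the latch ∧ ¬c_D);
- L ← c_{D+2} ∨ (L ∧ wait ∧ no detector flag is set);
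- c₀ ← L ∧ (¬wait ∨ some detector flag is set).

All these functions have decision trees of linear size. A model command (cell, w) assigns Γw to its cell, under the condition that the command bit and c_{D+1} are 1. A recorder command assigns 0, under the condition that the command bit and c_{D+2} are 1. The constants are

ρ = n(D + 6) + N,  Γ = 2nn₁(ρ + 1) + 1,  Q₀ = Γω + ρ,  Q = Λ² + Q₀ + 1.

The circuit Ψ does not depend on them, so the definitions are not circular.

*Starting.* One last unit has no guards. It adds 1 to a private scratch feature that starts at −1/2, and adds 1 to every cell (p_{ij}, i). It also adds Λr_b for every register r, where b is the initial value of r. The memory starts as the controller specifies, c₀ starts at 1, and all other registers start at 0. This unit has inner product −1/2 at time 2, and at least 1/2 afterwards. Every other unit has a guard that is zero at time 2. So it fires alone in round 2, and never again.

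*Verification.* We argue by induction on the rounds. Suppose that c₀ = 1 at time τ; initially τ = 3. The inputs of Ψ are constant from time τ + 2 to time τ + D, so its outputs are correct at time τ + D and are stored in that round. The model weights are assigned in round τ + D + 1, and the recorders in round t₀ = τ + D + 2. At time t₀ + 1 we have L = 1, the latches are clear, and the recorders hold exactly Δ_{t₀}.

If the controller waits, the recorders stay zero until the first real error, in some round t ≥ t₀. In round t + 1, exactly the detectors of the rising weights fire. In round t + 2, their flags block all detectors, set the latches, clear L and set c₀. The next cycle thus starts at time t + 3.

If the controller does not wait, the detectors are enabled only in round t₀ + 1. The next cycle starts at time t₀ + 2, and the latches are final one round later.

From one assignment of a data weight up to the next, at most D + 6 rounds have a real error. The same holds before the first assignment. Each real error changes the weight by at most n. Detectors subtract at most N from it in this period. Hence every data weight stays within ρ of the value last assigned to it, or of zero before the first assignment. In particular, it lies in [−Q₀, Q₀]. At most one unit flips any register in a round. So the components act as described, θ remains regular, and Lemma 1 applies.

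On the real part, path scores are proportional to (θ + ξ)·f(h, x). A path makes at most nn₁ readings. After the assignment of W′, this quantity therefore differs from ΓW′·f(h, x) by at most nn₁(ρ + 1) < Γ/2. So ĥ is the unique best path of W′, and this remains true if the recorders are omitted. This proves part 1. It also shows that the reports are reconstructed correctly, which proves parts 2 and 3.

For part 4, the clock causes a mistake in round τ. A cycle without waiting has D + 4 rounds. In a waiting cycle, the inputs of Ψ are constant from time τ + D + 1 until a latch is set. Hence no unit fires from round τ + 2D + 2 until the detectors do. Mistakes can occur only in the first 2D + 2 rounds and in rounds t, t + 1 and t + 2. ∎

### A.3 Proofs of Theorems 2–5

**Proof of Theorem 2.** The controller runs Levin's [1973] universal search. In stage i, it runs each program of length l ≤ min(i, s) from scratch for 2^{i−l} steps. It abandons any program that violates the bounds of Definition 2. When a program proposes a vector, the controller outputs it, waits, and passes the report back. In all other cycles it does not wait, and it ignores the resulting report.

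If T_A(E) is finite, no run of A with answers from E repeats a configuration, since otherwise the same answers could be repeated forever. Thus T_A(E) ≤ 2^{O(s)}. It suffices to use O(s) stages and then restart, so the controller has size poly(s). Apply Theorem 1.

By parts 1 and 2 of that theorem, each answer is an example from E that the proposal does not fit. Let i be the first stage with 2^{i−|A|} > T_A(E). This stage is never completed. The number of cycles is therefore O(s·2^i) = O(s·2^{|A|}·T_A(E)). Part 4 gives (3).

For (b), let U be a separating unit vector. Round (2n²/δ)U to the nearest integer vector W. A path makes at most n² readings, so rounding changes its score by at most n²/2. Hence W fits all of E. For large c, its entries are at most √s in absolute value.

Consider the learner that enumerates all integer vectors in this range, moving to the next one at each counterexample. It has constant length and uses O(n log s) bits, so it is s-bounded for large c. Its cost on E is s^{O(n)}. Now apply (a). ∎

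**Proof of Theorem 3.** Given a polynomial-space machine and an input, let the controller simulate one machine step per cycle. Take a one-word real sentence with label 0. The controller always outputs a vector that fits this example, and it waits if and only if the machine has accepted. Apply Theorem 1 with η = 1/3.

On the event of that theorem, acceptance leads to a cycle that never ends, and so to finitely many mistakes. Otherwise there are infinitely many cycles, each with a mistake. ∎

**Proof of Theorem 4.** Store independent fair bits b_r, b′_r in the initial memory, for r = 1, …, M′, where M′ = O(M + log(2/η)). The controller never waits, so the round t₀ of each cycle is fixed in advance.

In cycle r ≤ M′, it outputs position weights whose unique best labeling is constantly b_r. The example (x, y) of round t₀ is then reported unless y is constantly b_r. The controller keeps a reported example if y is constantly 1 − b_r, or if b′_r = 1.

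Every example is thus kept with probability exactly 1/2, whatever its value. The examples selected by this rule are therefore i.i.d. from the given distribution. For a suitable M′, at least M are kept with probability at least 1 − η/2. Let e₁, …, e_M be the first M, completed with fresh draws if necessary. In all later cycles, the controller outputs the value of B on the first M kept examples, or zero if there are too few. Apply Theorem 1 with η/2. ∎

**Proof of Theorem 5.** Take sentences of a suitable polynomial length m, and encode class b by the label sequence b^m. For each position or adjacent pair, each type, and each φ ∈ {1, x₁, …, x_d}, include a feature that is on there when φ = 1. Every state score and transition score can then be any integer affine function of x. By Theorem 2(a), it suffices to give a learner of polynomial cost with polynomially bounded weights.

(a) Consider a depth-two threshold circuit with polynomially bounded integer weights. It tests whether Σ_i w_i[ℓ_i(x) ≥ 1] ≥ w₀, where the ℓ_i are integer affine functions. For integers, [ℓ ≥ 1] = max(0, ℓ) − max(0, ℓ − 1). Hence there are integer affine functions u_j, u′_j with polynomially bounded coefficients such that

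2Σ_i w_i[ℓ_i(x) ≥ 1] − 2w₀ + 1 = Σ_j max(0, u_j(x)) − Σ_j max(0, u′_j(x)).

At position j, give the two states of label 1 the scores 0 and u_j. Give those of label 0 the scores 0 and u′_j. Give label changes a sufficiently large polynomial penalty. The left side above is odd, so it is never zero. These weights therefore fit (x, b^m) exactly when the circuit outputs b.

For parities, propose a parity consistent with all previous counterexamples, found by Gaussian elimination. Each counterexample is linearly independent of the earlier ones, so there are at most d. The parity on a set S equals Σ_{k=1}^d (−1)^{k+1}[Σ_{i∈S} x_i ≥ k], which gives a circuit of the required form.

For halfspaces, we combine two results. Maass and Turán [1994] learn halfspaces over {0, 1}^d from equivalence queries in deterministic polynomial time, using halfspaces as hypotheses. Goldmann and Karpinski [1998] give an explicit polynomial-time conversion of a threshold gate with arbitrary integer weights into a depth-two majority circuit of polynomial size.

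(b) A Boolean formula can be balanced and converted in polynomial time into a width-five branching program of polynomial length [Barrington, 1989]. Pad the program to m layers. For each label, identify the five states at position j with the nodes of layer j.

Give a transition score 0 if it keeps the label and follows the program on x, and score −1 otherwise. This is an affine function of the variable being read. Also charge −1 for a first state other than the start node, and −1 for a last state whose output differs from its label. Exactly one path has score 0, and its label is the value of the formula. So these weights fit (x, b^m) exactly when the formula outputs b, and the given algorithm yields the required learner.

(c) Let φ(x) be the feature vector of the label sequence for class 1, minus that for class 0. Append a coordinate ±1 recording which of the two wins a tie, and give this coordinate a sufficiently small positive weight. Every parity is then the strict sign of a linear function of the extended vector. Forster [2002] proved that every real matrix with the sign pattern of the 2^d × 2^d Hadamard matrix has rank at least 2^{d/2}. The bound follows. ∎

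## References

- E. Abbe and C. Sandon. Poly-time universality and limitations of deep learning. arXiv:2001.02992, 2020.
- E. Abbe, P. Kamath, E. Malach, C. Sandon and N. Srebro. On the power of differentiable learning versus PAC and SQ learning. NeurIPS, 2021. arXiv:2108.04190.
- D. Angluin. Queries and concept learning. *Machine Learning*, 1988.
- D. A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *JCSS*, 1989.
- H. D. Block and S. A. Levin. On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proc. AMS*, 1970.
- V. Chatziafratis, T. Roughgarden and J. R. Wang. On the computational power of online gradient descent. COLT, 2019.
- M. Collins. Discriminative training methods for hidden Markov models. EMNLP, 2002.
- S. Datta, P. Kumar, A. Mukherjee, A. Tawari, N. Vortmeier and T. Zeume. Dynamic complexity of reachability: How many changes can we handle? ICALP, 2020.
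- R. O. Duda and H. Fossum. Pattern classification by iteratively determined linear and piecewise linear discriminant functions. *IEEE Trans. Electronic Computers*, 1966.
- J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS*, 2002.
- M. Goldmann and M. Karpinski. Simulating threshold circuits by majority circuits. *SIAM J. Computing*, 1998.
- M. Kearns and L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. *JACM*, 1994.
- L. A. Levin. Universal sequential search problems. *Problems of Information Transmission*, 1973.
- N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
- W. Maass and G. Turán. How fast can a threshold gate learn? In *Computational Learning Theory and Natural Learning Systems*, MIT Press, 1994.
- L.-P. Morency, A. Quattoni and T. Darrell. Latent-dynamic discriminative models for continuous gesture recognition. CVPR, 2007.
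- A. B. J. Novikoff. On convergence proofs on perceptrons. Symposium on the Mathematical Theory of Automata, 1962.
- X. Sun, T. Matsuzaki, D. Okanohara and J. Tsujii. Latent variable perceptron algorithm for structured classification. IJCAI, 2009.
- H. Yu, L. Huang, H. Mi and K. Zhao. Max-violation perceptron and forced decoding for scalable MT training. EMNLP, 2013.
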